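# Trapping near generic energy minima in strongly coupled Nosé–Hoover dynamics

Claude

*Autonomous unpublished manuscript*

We study the Nosé–Hoover and Nosé–Poincaré thermostats with $n\ge2$ degrees of freedom and small thermostat mass $Q$. Suppose the potential has a nondegenerate local minimum whose Hessian lies outside a fixed set of measure zero. We prove that, at any temperature, a set of trajectories of positive Boltzmann probability stays within distance $O(\sqrt Q)$ of that minimum forever once $Q$ is small enough. The dynamics is then not ergodic. No integrability is assumed, one threshold for $Q$ serves all temperatures above any given positive value, and the order $\sqrt Q$ is optimal. We also prove nonergodicity, for the same potentials, of Nosé–Poincaré chains of any length with suitably small masses and sufficiently stiff auxiliary potentials.

## I. INTRODUCTION

The Nosé–Hoover thermostat [1,2] and its Hamiltonian form, the Nosé–Poincaré method [3], produce canonical averages provided they are ergodic. Their failures are usually attributed to small or nearly harmonic systems. In their study of replica exchange, Cooke and Schmidler [4] argued that the failure occurs in systems of every size. They also left open whether the chain method of Leimkuhler and Sweet [5] can be ergodic. As Sec. II explains, their conservation arguments do not establish nonergodicity in the sense needed for sampling.

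The rigorous results known to us use Kolmogorov–Arnold–Moser (KAM) theory. Legoll, Luskin, and Moeckel [6,7] treated systems with one degree of freedom and large thermostat mass $Q$. Butler treated weakly coupled integrable systems [8,9], and mechanical systems on tori at sufficiently high temperature [10]. In each case the mechanical system is integrable, or becomes so in the limit considered. A general molecular potential at a prescribed temperature is not covered.

In this paper we show that the conclusion of Ref. 4 for a single thermostatted system is true at strong coupling. We need $n\ge2$ degrees of freedom and one nondegenerate local minimum with generic Hessian. There is then a constant $c>0$, independent of the temperature $T$, such that whenever
$$r\le c\min(1,\sqrt{nT}),\qquad Q\le cr^2,$$
a set of trajectories of positive probability never leaves the ball of radius $r$ about the minimum (Theorem 5.2). The relation $Q\lesssim r^2$ cannot be improved (Theorem 5.3). For the chains of Ref. 5 we obtain a negative answer in a regime of small masses and stiff auxiliary potentials (Theorem 6.2).

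The mechanism is a large oscillation of the thermostat, of the kind studied by Holian, Voter, and Ravelo [11]. The system moves in nearly straight bursts of length about $\pi\sqrt Q$. Between bursts it almost stops, so even a weak force can turn it. The sequence of bursts follows the Hamiltonian $|\xi|+\frac12x\cdot Ax$, where $A$ is the Hessian, and temperature does not appear in this Hamiltonian.

After fixing notation we give a criterion for invariant tori and verify it for the limiting Hamiltonian, for almost every $A$. We then transfer the tori to the thermostats.

## II. ERGODICITY AND INVARIANCE OF NOSÉ–HOOVER DYNAMICS

We use mass-weighted coordinates, set $k_B=1$, and write $\Theta=nT$. The configuration space is an open subset of $\mathbb R^n$ or of a flat torus. The potential $U$ is $C^\infty$ with compact sublevel sets, and $e^{-U/T}$ is integrable. The Nosé–Hoover equations are
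$$\dot q=p,\qquad \dot p=-\nabla U(q)-\zeta p,\qquad \dot\zeta=(|p|^2-\Theta)/Q.\tag{1}$$
The extended energy $E=U+\frac12|p|^2+\frac12Q\zeta^2$ satisfies
$$\dot E=-\Theta\zeta.\tag{2}$$
Thus $E$ grows at most quadratically in time and the flow is complete. The divergence of (1) is $-n\zeta$, so the probability measure $\pi_T\propto e^{-E/T}dq\,dp\,d\zeta$ is invariant. The flow is *ergodic* if every invariant set has probability zero or one.

Put $s=e^{(H_0-E)/\Theta}$, $\tilde p=sp$, and $p_s=Q\zeta$. This identifies the whole phase space of (1) with the level $H_0$ of Nosé's Hamiltonian
$$U(q)+\frac{|\tilde p|^2}{2s^2}+\frac{p_s^2}{2Q}+\Theta\ln s,\tag{3}$$
and carries (1) to the Nosé–Poincaré flow on that level [3]. Every result below about (1) therefore holds for both methods.

Lemma 5.1 of Ref. 4 assumes that $E$ is conserved, which contradicts (2). Lemma 5.4 there separates different levels of (3), whereas canonical sampling requires ergodicity only within one level. A different obstruction is needed.

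## III. INVARIANT TORI OF NEAR-IDENTITY MAPS

Let $\gamma$ be a periodic orbit of a Hamiltonian $H$ with $d$ degrees of freedom and vector field $X_H$. We call $\gamma$ *nonresonant* if its nontrivial multipliers are $e^{\pm2\pi i\nu_k}$, with $\nu\in\mathbb R^{d-1}$, and $m\cdot\nu\notin\mathbb Z$ for all integer vectors with $0<|m|_1\le4$.

Birkhoff's normal form [12] then gives symplectic coordinates $(\theta_0,I_0,X_k,Y_k)$ near $\gamma$ in which
$$H=H(\gamma)+\omega\cdot I+\tfrac12I\cdot BI+O_5,\qquad I_k=\tfrac12(X_k^2+Y_k^2).\tag{4}$$
Here $O_5$ denotes terms of weight at least five, where $I_0$ has weight two and $X_k,Y_k$ have weight one. The determinant of the $d\times d$ *twist matrix* $B$ does not depend on the normalization. We call $\gamma$ *twisted* if it is nonresonant and $\det B\ne0$. Under smooth perturbation of $H$, a nonresonant orbit of fixed energy and its normal form vary smoothly. The same terminology applies to elliptic equilibria.

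A map is *exact symplectic* if it preserves the action integral of closed curves. We use the following standard form of the KAM theorem [13,14].

**KAM theorem:** *Let $B$ be symmetric and invertible, $D\subset\mathbb R^d$ a closed ball, and $\theta^*\in\mathbb T^d$. There are $k$ and $\eta_0>0$ with the following property. Every smooth exact symplectic map on $\mathbb T^d\times D$ within $C^k$ distance $\eta_0$ of $(\theta,I)\mapsto(\theta+\theta^*+BI,I)$ has invariant tori filling at least half the volume.*

**Lemma 3.1:** *Let $\mathcal N\subset\mathbb R^{2d}$ be a compact neighborhood of a twisted orbit of $H$. There are $k$ and $\eta,c_0>0$ such that the following holds. If $0<h\le\eta$ and $F$ is a smooth exact symplectic map with*
$$\|F-\mathrm{id}-hX_H\|_{C^k(\mathcal N)}\le\eta h,$$
*then $\mathcal N$ contains an $F$-invariant set of volume at least $c_0$.*

*Proof:* Use action–angle variables in (4) and put $I=\mu\tilde I$, with $\tilde I$ near a closed ball $D\subset(0,\infty)^d$. The rescaled Hamiltonian is
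$$\omega\cdot\tilde I+\tfrac\mu2\tilde I\cdot B\tilde I+O(\mu^{3/2})$$
in every $C^k$ norm. Passing to the rotating angles $\theta-\omega t$ shows that its flow at time $1/\mu$ is
$$(\theta,\tilde I)\mapsto(\theta+\omega/\mu+B\tilde I,\tilde I)+O(\mu^{1/2}).$$
Choose a sequence $\mu\to0$ along which $\omega/\mu$ converges in $\mathbb T^d$ to some $\theta^*$. Fix a member for which this map is within $\eta_0/2$ of its limit and the intervening trajectories lie in the interior of $\mathcal N$.

Let $N=\lfloor1/(\mu h)\rfloor$. Apply the discrete Gronwall inequality to the iterates of $F$ and their first $k$ derivatives. It shows that $F^j$ is within $O(\eta)$ of the flow at time $jh$ in $C^k$, uniformly for $j\le N$.

The map $F^N$ is also exact in action–angle variables. Indeed, the two primitives of the symplectic form differ by a closed form, and $F^N$ preserves homotopy classes of loops. For small $\eta$ the KAM theorem therefore gives an $F^N$-invariant set $\Lambda$ with volume bounded below. The required set is $\bigcup_{0\le j<N}F^j\Lambda$. □

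## IV. THE LIMITING HAMILTONIAN

Consider, for $\xi\neq0$,
$$\mathcal H(x,\xi)=|\xi|+\tfrac12x\cdot Ax,\qquad A=\operatorname{diag}(a_1,\dots,a_n).\tag{5}$$
Its equations $\dot x=\xi/|\xi|$, $\dot\xi=-Ax$ are equivalent to
$$\ddot\xi_i=-a_i\xi_i/|\xi|.\tag{6}$$
We let $a$ range over the open convex set
$$\mathcal A=\{a\in(0,\infty)^n:\ a_k<\min(a_1,a_2)\text{ for }k\ge3\},$$
and seek a twisted orbit in the plane of the two largest eigenvalues.

The idea of obtaining an elliptic orbit from a symmetric variational problem is due to Dell'Antonio, D'Onofrio, and Ekeland [15], and the index argument below follows Bott [16]. Here we must also avoid the singularity at $\xi=0$ and verify the twist condition.

### A. A periodic orbit

**Lemma 4.1:** *For each $a\in\mathcal A$, Eq. (6) has a solution $(\xi_1,\xi_2,0,\dots,0)$, analytic in $a$, with the following properties: $\xi(t+2)=-\xi(t)$; $\xi_1$ is even and positive on $(-1,1)$; and $\xi_2$ is odd and positive on $(0,2)$.*

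*Proof:* Minimize
$$\mathcal S(\xi)=\int_0^1\Big(\frac{\dot\xi_1^2}{2a_1}+\frac{\dot\xi_2^2}{2a_2}-|\xi|\Big)dt$$
over $H^1$ pairs with $\xi_1(1)=\xi_2(0)=0$. The functional is coercive and weakly lower semicontinuous, and its infimum is negative. It has a nonzero minimizer, and we may replace both components by their absolute values.

Adding a nonnegative function to $\xi_1$ cannot decrease $|\xi|$. Hence $\int\dot\xi_1\dot\phi\ge0$ for every $\phi\ge0$ with $\phi(1)=0$, so $\xi_1$ is concave and nonincreasing. Likewise $\xi_2$ is concave and nondecreasing.

Suppose $\xi_2\equiv0$. Then $\xi_1=a_1(1-t^2)/2$, and replacing $\xi_2$ by $\epsilon t$ changes $\mathcal S$ by
$$\epsilon^2\Big(\frac1{2a_2}-\int_0^1\frac{t^2\,dt}{\sqrt{\xi_1^2+\epsilon^2t^2}+\xi_1}\Big).$$
The integral diverges as $\epsilon\to0$, contradicting minimality. The case $\xi_1\equiv0$ is symmetric.

Thus $\xi_1>0$ on $[0,1)$, $\xi_2>0$ on $(0,1]$, and $\rho=|\xi|$ is positive. The minimizer solves (6) with $\dot\xi_1(0)=\dot\xi_2(1)=0$. Reflections at $t=0$ and $t=1$ give the periodic solution.

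For any solution with these signs and boundary conditions, define
$$\mathcal B_0(\phi)=\int\Big(\frac{|\dot\phi_1|^2}{a_1}+\frac{|\dot\phi_2|^2}{a_2}-\frac{|\phi|^2}{\rho}\Big)dt,\qquad 
\mathcal B(\phi)=\mathcal B_0(\phi)+\int\frac{|\xi\cdot\phi|^2}{\rho^3}dt.\tag{7}$$
Each $\xi_i$ is a positive eigenfunction, hence a ground state. On pairs with $\phi_1(1)=\phi_2(0)=0$ we therefore have $\mathcal B_0\ge0$, with equality only for $\phi=(b_1\xi_1,b_2\xi_2)$. Since $2|\phi|\le|\phi|^2/\rho+\rho$,
$$\mathcal S(\phi)\ge\tfrac12\mathcal B_0(\phi)-\tfrac12\int\rho\ \ge\ \mathcal S(\xi).$$
Equality forces $b_1^2=b_2^2=1$. The solution with the stated signs is thus unique.

The second variation $\mathcal B$ is positive definite, because $b_1\xi_1^2+b_2\xi_2^2\equiv0$ forces $b_1=b_2=0$. So the shooting map $(\xi_1(0),\dot\xi_2(0))\mapsto(\xi_1(1),\dot\xi_2(1))$ has invertible derivative. The zeros at the endpoints are simple, so the signs persist under perturbation. Uniqueness and the analytic implicit function theorem give analyticity in $a$. □

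We call this orbit the *loop*.

### B. Linear stability

The linearization of (6) along the loop has period two. It splits into a planar system and $n-2$ scalar equations.

**Lemma 4.2:** *Over time two, each scalar equation has nonreal multipliers of modulus one. The planar system has one such pair and a double multiplier $-1$.*

*Proof:* Consider Hill's equation $\ddot\phi+\mu\phi/\rho=0$. Its lowest periodic eigenvalue is zero. By oscillation theory [17], its antiperiodic eigenvalues satisfy $0<\mu_1\le\mu_2<\mu_3\le\cdots$, and only the first two have eigenfunctions with one zero per period. For $0<\mu<\mu_1$ the multipliers are nonreal and of modulus one.

The independent eigenfunctions $\xi_1,\xi_2$ show that $\{\mu_1,\mu_2\}=\{a_1,a_2\}$. The scalar equations are Hill's equation with $\mu=a_k<\mu_1$, which proves the first assertion.

The planar system has the antiperiodic solution $\dot\xi$. By symplecticity, $-1$ is a multiplier of multiplicity at least two. If $a_1=a_2$, the loop is circular and its radial frequency is $\sqrt3$ times its angular frequency (Appendix A 1), which gives the remaining pair. By symmetry we may otherwise assume $a_1<a_2$.

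Consider $\mathcal B$ on $[0,2]$ with boundary condition $\phi(2)=e^{i\vartheta}\phi(0)$. Let $\kappa(\vartheta)$ be its second eigenvalue, a continuous function of $\vartheta$. On constant pairs,
$$\mathcal B(\phi)=-\int|\xi_2\phi_1-\xi_1\phi_2|^2\rho^{-3}dt$$
is negative definite. Hence $\kappa(0)<0$.

At $\vartheta=\pi$, the symmetry $\phi(t)\mapsto(\phi_1(-t),-\phi_2(-t))$ splits the form into two orthogonal parts.

1. If $\phi_1$ is even and $\phi_2$ is odd, then $\phi_1(1)=\phi_2(0)=0$. Here $\mathcal B$ is positive definite by the proof of Lemma 4.1.
2. Suppose $\phi_1$ is odd and $\phi_2$ is even. The lowest odd antiperiodic eigenvalue is $a_2>a_1$, so the $\phi_1$ part of $\mathcal B_0$ is positive definite. The second even antiperiodic eigenvalue is at least $\mu_3>a_2$, so the $\phi_2$ part is positive definite on a subspace of codimension one.

Since $\mathcal B\ge\mathcal B_0$, we obtain $\kappa(\pi)>0$. Therefore $\kappa(\vartheta)=0$ for some $\vartheta\in(0,\pi)$, and $e^{\pm i\vartheta}$ are multipliers. □

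### C. The twist condition

**Lemma 4.3:** *The loop is twisted for all $a$ in an open subset $\mathcal G\subset\mathcal A$ of full measure.*

*Proof:* Openness follows from continuity of the normal form. By Lemma 4.2, the transverse linearization splits into $n-1$ symplectic planes, each with distinct half-period multipliers. Floquet coordinates and the numbers $\nu_k$ can therefore be chosen analytically in $a$ near every point of $\mathcal A$, including resonant points.

Constructing (4) requires solving finitely many equations $(\partial_{\theta_0}+im\cdot\nu)\chi=f$ with $|m|_1\le4$. For $m=0$ we subtract the mean of $f$ and integrate. For $m\ne0$,
$$\chi(\theta_0)=\frac1{e^{2\pi im\cdot\nu}-1}\int_0^{2\pi}e^{i(m\cdot\nu)t}f(\theta_0+t)\,dt.$$
Thus $\det B$ is locally a real-analytic function divided by a power of
$$\prod_{0<|m|_1\le4}|e^{2\pi im\cdot\nu}-1|^2.$$
Appendix A 1 exhibits a point of $\mathcal A$ at which this product and $\det B$ are both nonzero. Since $\mathcal A$ is connected, the identity theorem shows that neither numerator nor denominator vanishes on an open set. Their zero sets have measure zero. □

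We call a local minimum of $U$ *admissible* if the eigenvalues of its Hessian, in some order, form a point of $\mathcal G$. This holds for an open set of positive definite matrices of full measure.

## V. FAILURE OF ERGODICITY AT STRONG COUPLING

### A. The return map

Place a nondegenerate minimum at $q=0$, with $U(0)=0$ and Hessian $A$. For a length $\delta>0$ set
$$h=\frac{\pi\sqrt Q}{\delta},\qquad\lambda=\sqrt{\frac2\pi}\,\frac{\delta^2}{\Theta},\qquad V(x)=\delta^{-2}U(\delta x).$$
With $s=e^{-E/\Theta}$, introduce
$$x=\frac q\delta,\qquad \xi=\frac{sp}{\lambda\sqrt\Theta},\qquad u=\frac{|p|}{\sqrt\Theta},\qquad v=\zeta\sqrt{\frac Q\Theta}.$$
The equation $y^2=u^2-2\ln u-1$, with $y$ having the sign of $u-1$, defines a diffeomorphism from $u\in(0,\infty)$ to $y\in\mathbb R$. Write $y=\varrho\cos\psi$ and $v=\varrho\sin\psi$. Since $su=\lambda|\xi|$,
$$\varrho^2=-2\ln(\lambda|\xi|)-\sqrt{2\pi}\,\lambda V(x)-1.\tag{8}$$
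Thus $z=(x,\xi)$ and the angle $\psi$ are coordinates on phase space wherever $\xi\ne0$ and (8) is positive.

**Lemma 5.1:** *Fix a compact set $\mathcal N\subset\{\xi\ne0\}$ and an integer $k$. For small $\delta,\lambda,h$, trajectories of (1) starting in $\mathcal N$ at $\psi=0$ reach $\psi=2\pi$. The maps from $\psi=0$ to intermediate angles are $\mathrm{id}+O(h)$ in $C^k$. The return map $F$ is exact symplectic, and*
$$h^{-1}(F-\mathrm{id})\to X_{\mathcal H}\quad\text{in }C^k(\mathcal N)$$
*as $(\delta,\lambda,h)\to0$, with no restriction on their relative sizes.*

*Proof:* Let a prime denote differentiation with respect to $t\sqrt{\Theta/Q}$. From (1) and (2),
$$x'=\frac h\pi u\frac{\xi}{|\xi|},\qquad \xi'=-\frac{h}{\sqrt{2\pi}}s\nabla V,\qquad v'=u^2-1,\qquad(\ln u)'=-v+hsf,$$
where $f=-\xi\cdot\nabla V/(\sqrt{2\pi}|\xi|^2)$.

The function $g(y)=(u^2-1)/y$ is smooth and positive. We have $v'=gy$ and $y'=g(-v+hsf)$, so $\psi'=g\Delta$ with $\Delta=1-hfsv/\varrho^2$. Hence
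$$\frac{dx}{d\psi}=\frac h\pi\frac{\alpha(y)}{\Delta}\frac\xi{|\xi|},\qquad
\frac{d\xi}{d\psi}=-\frac h{\sqrt{2\pi}}\frac{e^{-U/\Theta}e^{-v^2/2}\beta(y)}{\Delta}\nabla V,\tag{9}$$
where
$$\alpha=\frac{uy}{u^2-1}=\frac{du}{dy},\qquad\beta=\frac{ye^{-u^2/2}}{u^2-1}.$$

As $y\to-\infty$ we have $u\sim e^{-(y^2+1)/2}$. Then $\alpha$ and $\beta+y$ decay faster than any power, with all derivatives.

As $y\to+\infty$ we have $u/y\to1$ and $\alpha\to1$, while $\beta$ decays rapidly with all derivatives. Each $(y\partial_y)^j\alpha$ is bounded there, being a polynomial in $y/u$, $1/u$, and $(1-u^{-2})^{-1}$.

With $\mathcal E=\varrho\partial_\varrho=y\partial_y+v\partial_v$, it follows that
$$|\mathcal E^j\alpha|+|\mathcal E^j(ve^{-(u^2+v^2)/2})|\le C_j,\qquad
|\mathcal E^j(e^{-v^2/2}\beta)|\le C_j(1+|y|)e^{-v^2/4}.\tag{10}$$
At fixed $\varrho$ we have $dv=y\,d\psi$, so the last bound has a $\psi$-integral bounded independently of $\varrho$. The same substitution on the half circle $y<0$, together with dominated convergence, gives
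$$\int_0^{2\pi}\alpha\,d\psi\to\pi,\qquad\int_0^{2\pi}e^{-v^2/2}\beta\,d\psi\to\sqrt{2\pi}\qquad(\varrho\to\infty).\tag{11}$$

Work on a fixed compact neighborhood of $\mathcal N$ in $\{\xi\ne0\}$. There $V\to\frac12x\cdot Ax$ and $e^{-U/\Theta}\to1$ with all derivatives. By (8), $\varrho^2=2|\ln\lambda|+O(1)$, and all $z$-derivatives of $\ln\varrho$ of positive order are $O(1/|\ln\lambda|)$. By (10), $\Delta\to1$ with all $z$-derivatives.

Write (9) as $dz/d\psi=hY(z,\psi)$. Equations (10) and (11) now give
$$\int_0^{2\pi}\|Y(\cdot,\psi)\|_{C^{k+1}}d\psi\le C,\qquad\int_0^{2\pi}Y\,d\psi\to X_{\mathcal H}\quad\text{in }C^k.$$
Gronwall's inequality gives the estimate for the intermediate maps. Substituting that estimate in the integral equation gives $F=\mathrm{id}+h\int Y\,d\psi+O(h^2)$ in $C^k$.

Finally, the trajectories are Hamiltonian orbits on a level of (3). By Stokes' theorem, $\oint(\tilde p\cdot dq+p_s\,ds)$ is the same for a closed curve and its return. On the section $p_s=0$, and $\tilde p\cdot dq$ is a constant multiple of $\xi\cdot dx$. Thus $F$ is exact symplectic. □

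### B. Trapped trajectories

We call a trajectory *trapped* in a ball if $q(t)$ belongs to the ball for all $t\in\mathbb R$.

**Theorem 5.2:** *Let $n\ge2$ and let $q_*$ be an admissible local minimum of $U$. There is $c>0$, independent of $T$, such that if*
$$0<r\le c\min(1,\sqrt{nT}),\qquad0<Q\le cr^2,$$
*then the trajectories trapped within distance $r$ of $q_*$ have positive $\pi_T$-probability. For fixed $r$ and $T$, this probability is bounded below independently of $Q$. In particular, Nosé–Hoover and Nosé–Poincaré dynamics are not ergodic when $Q\le c^3\min(1,nT)$.*

*Proof:* Let $\mathcal N\subset\{\xi\ne0\}$ be a compact neighborhood of the loop. Choose $C$ with $|x|<C$ on $\mathcal N$, and put $\delta=r/C$. For small $c$, the hypotheses make $\delta$, $\lambda$, and $h$ as small as required.

Lemmas 3.1 and 5.1 give an $F$-invariant subset of $\mathcal N$ of volume at least $c_0$. Between returns $z$ moves by $O(h)$. The corresponding trajectories therefore stay in a compact set on which $|q-q_*|\le r$.

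The intermediate maps are close to the identity in $C^1$, so these trajectories fill a volume bounded below in the coordinates $(z,\psi)$. For fixed $r$ and $T$, neither the map $(z,\psi)\mapsto(q,p,v)$ nor the Boltzmann density in $(q,p,v)$ depends on $Q$. This gives the uniform lower bound.

The trapped set is invariant. For small $c$ its complement also has positive probability, so the flow is not ergodic. □

Along these trajectories $\zeta$ is bounded, so (1) shows that the time average of $|p|^2$ is exactly $nT$. The measured kinetic temperature is correct even though the system never leaves the well.

### C. The trapping radius is optimal

**Theorem 5.3:** *Suppose $\sqrt Q\,|\nabla U|\le\Theta/8$ on a ball of radius $\sqrt Q/3$. Then the trajectories trapped in that ball have probability zero.*

Near a minimum the hypothesis holds whenever $Q/\min(1,\Theta)$ is small. The smallest trapping radius at an admissible minimum is therefore of order exactly $\sqrt Q$.

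*Proof:* If $u<1$ at all times, then $\zeta$ decreases strictly. By Poincaré recurrence, almost every trajectory thus has a time at which $u\ge1$. Using the reversal $(p,\zeta,t)\mapsto(-p,-\zeta,-t)$, we may assume that $v\le0$ at that time.

Suppose the trajectory is trapped. Let $\ell$ be arclength from this time, in units of $\sqrt Q$. While $u\ge1/2$, Eq. (1) gives
$$\frac{du}{d\ell}=-v+f_1,\qquad\frac{dv}{d\ell}=2(u-1)-f_2,\qquad\Big|\frac d{d\ell}\frac p{|p|}\Big|\le\frac12,$$
where $|f_1|\le1/4$ and $f_2=u+u^{-1}-2\ge0$. Variation of constants yields
$$u(\ell)-1=(u_0-1)\cos(\sqrt2\ell)-\frac{v_0}{\sqrt2}\sin(\sqrt2\ell)
+\int_0^\ell\Big[f_1\cos\big(\sqrt2(\ell-t)\big)+\frac{f_2}{\sqrt2}\sin\big(\sqrt2(\ell-t)\big)\Big]dt.$$
For $\ell\le1$, every term except the one containing $f_1$ is nonnegative. Hence $u\ge3/4$ throughout $[0,1]$.

The direction of motion turns by at most $1/2$ over this interval. The displacement is at least $\sqrt Q\cos(1/2)$, which exceeds the diameter of the ball. □

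## VI. NOSÉ–POINCARÉ CHAINS

The chain method of Leimkuhler and Sweet [5], with quadratic auxiliary potentials, is the flow of $s_1(H_C-H_0)$ on the level $H_C=H_0$. Here
$$H_C=U+\frac{|\tilde p|^2}{2s_1^2}+\Theta\ln s_1+\frac{p_{s_1}^2}{2Q_1s_2^2}+R,$$
$$R=\sum_{j=2}^M\Big[\frac{p_{s_j}^2}{2Q_js_{j+1}^2}+T\ln s_j+\frac{(c_j-s_j)^2}{2C_j}\Big],\tag{12}$$
with $s_{M+1}=1$ and $c_j,C_j>0$. The logarithms make $R$ unbounded below, so the positivity argument of Ref. 4 does not apply.

We will hold the upper links of the chain near an equilibrium. The next lemma shows that adding them preserves the twist condition.

**Lemma 6.1:** *Let $W=0$ be a twisted equilibrium of $\mathcal R(W)$, with $\mathcal R(0)=0$ and quadratic part $\mathcal R_2$. Let $\mathcal K_\delta(z,W)\to\mathcal K_0(z,W)$ in $C^\infty$ near $\gamma\times\{0\}$, where $\gamma$ is a twisted orbit of $\mathcal K_0(\cdot,0)$. Assume that $\gamma\times\{0\}$ is nonresonant for $\mathcal K_0(z,0)+\mathcal R_2(w)$. Then, for small $\delta>0$,*
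$$\delta^{-2}\mathcal R(\delta w)+\mathcal K_\delta(z,\delta w)$$
*has a twisted orbit near $\gamma\times\{0\}$.*

*Proof:* Fix $\mathcal K=\mathcal K_\delta$ and consider
$$H^\eta=\eta^{-2}\mathcal R(\eta w)+\mathcal K(z,\eta w),$$
which extends smoothly to $\eta=0$. The nonresonant orbit continues for small $\eta$. All estimates below are uniform for small $\delta$.

Put $\mathcal K(\cdot,0)$ and $\mathcal R$ separately in normal form, with twist matrices $B$ and $B'$. If $K$ denotes the actions of $w$, then
$$H^\eta=H^0+\eta g_1+\eta^2(g_2+\tfrac12K\cdot B'K)+O(\eta^3),$$
where $g_i$ is homogeneous of degree $i$ in $w$.

Nonresonance lets us solve $\{H^0,\chi\}=-g_1+O_5$, weight by weight, with $\chi$ linear in $w$. The bracket of two functions linear in $w$ has degree at most two in $w$. Composition with the time-$\eta$ flow of $\chi$ therefore gives
$$H^0+\eta O_5+\eta^2P+O(\eta^3),$$
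where $P-\frac12K\cdot B'K$ has degree at most two in $w$.

Adding $\eta O_5$ alone does not change the normal form. By smooth dependence, the twist matrix is
$$\operatorname{diag}(B,0)+\eta^2\dot B+O(\eta^3),$$
where $\dot B$ is its derivative along $H^0+\mu P$ at $\mu=0$.

Differentiating the normalization of that family gives
$$P+\{H^0,\chi_1\}+b\,\partial_{I_0}H^0=\dot N+O_5.$$
Here $\dot N$ is the derivative of the normal form, $\chi_1$ is a function, and the constant $b$ allows a shift of $I_0$. Restrict to $z\in\gamma$, take the terms of degree four in $w$, and average over all angles. The bracket is a derivative along the linear flow and averages to zero. The term containing $b$ is independent of $w$. Thus the lower right block of $\dot B$ is $B'$.

If $B'$ has size $l$, the determinant of the twist matrix is $\eta^{2l}(\det B\det B'+O(\eta))$. Now set $\eta=\delta$. □

**Theorem 6.2:** *Let $n\ge2$ and let $q_*$ be an admissible local minimum of $U$. Fix $T>0$, $H_0$, and $M\ge2$, and assume $4TC_j<c_j^2$ for $j\ge3$. For almost every $(\bar Q_2,\dots,\bar Q_M)\in(0,\infty)^{M-1}$, the following holds for all sufficiently small $\delta>0$. If $Q_j=\delta^2\bar Q_j$ for $j\ge2$, and $Q_1$ is sufficiently small depending on $\delta$, then a set of positive Liouville measure on $H_C=H_0$ is trapped within $O(\delta)$ of $q_*$. In particular, the chain is not ergodic.*

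*Proof:* We may use the flow of $H_C$, which has the same orbits, and take $q_*=0$ and $U(0)=0$. Put $Q_1=\epsilon^2$ and $p_{s_1}=\epsilon\varpi$. Let $Z$ denote all variables other than $(s_1,\varpi)$.

After rescaling time, the pair $(s_1,\varpi)$ follows equations independent of $\epsilon$, while $Z$ moves at speed $O(\epsilon)$. At $\epsilon=0$ the pair oscillates in a single well, provided $\tilde p$ is small and nonzero. Its action $G(Z)=\oint\varpi\,ds_1$ satisfies $\partial_ZG=-\oint\partial_ZH_C\,dt$, by implicit differentiation of $H_C=H_0$.

The return map at the outer turning point is therefore
$$\mathrm{id}+\epsilon X_{-G}+O(\epsilon^2)$$
in every $C^k$ norm on compact sets. It is exact symplectic by the argument of Lemma 5.1.

With $\sigma=e^{(H_0-U-R)/\Theta}$, the substitution $s_1=\sigma s$ gives
$$G=\sqrt\Theta\,s_2\sigma\,\mathcal J\Big(\frac{|\tilde p|}{\sigma\sqrt\Theta}\Big),\qquad 
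\mathcal J(L)=\oint\sqrt{-2\ln s-L^2/s^2}\,ds.$$
Here $\mathcal J(0)=\sqrt{2\pi}$. The substitution $u=L/s$ shows that $-\mathcal J'(L)=\int_0^{2\pi}\alpha\,d\psi$ at $\varrho^2=-2\ln L-1$. By (10) and (11),
$$\mu^{-1}\big(\mathcal J(0)-\mathcal J(\mu L)\big)\to\pi L\qquad(\mu\to0)$$
with all derivatives on compact subsets of $L>0$.

Set $q=\delta x$, $\tilde p=\delta^2\xi$, and $p_{s_j}=\delta\varpi_j$ for $j\ge2$. Then
$$\tilde R:=R-\Theta\ln s_2=\sum_{j=2}^M\Big[\frac{\varpi_j^2}{2\bar Q_js_{j+1}^2}+V_j(s_j)\Big]\tag{13}$$
is independent of $\delta$. Each $V_j$ has a nondegenerate local minimum $s_j^*$. For $j=2$ this follows because the coefficient $T-\Theta$ of the logarithm is negative. For $j\ge3$ it is the larger root of $s^2-c_js+TC_j=0$.

Write $W=(s_j-s_j^*,\varpi_j)_{j\ge2}=\delta w$. The symplectic form on $Z$ is $\delta^3$ times the standard form in $(z,w)$, and
$$-\delta^{-2}G=\delta^{-2}\mathcal R(W)+\mathcal K_\delta(z,W),$$
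where
$$\mathcal R=-\sqrt{2\pi\Theta}\,e^{(H_0-\tilde R)/\Theta},\qquad
\mathcal K_\delta\to\mathcal K_0=\pi s_2|\xi|+\frac{|\mathcal R(W)|}{2\Theta}\,x\cdot Ax.$$

The function $\mathcal K_0(\cdot,0)$ is a rescaling of (5), so it has a twisted loop. This loop does not depend on the $\bar Q_j$. The frequencies of $\mathcal R$ are fixed multiples of $\bar Q_j^{-1/2}$, so joint nonresonance holds for almost every choice of masses. Appendix A 2 shows that the twist matrix of $\mathcal R$ is invertible for almost every choice.

After subtracting a constant, Lemma 6.1 gives a twisted orbit for each small $\delta$. Fix $\delta$ and apply Lemma 3.1 with $h=\epsilon/\delta\to0$. The trajectories through the resulting invariant set have positive measure and satisfy $|q|=O(\delta)$. □

## VII. EXAMPLES

### A. High-dimensional Gaussians

Cooke and Schmidler [4] tested a 50-dimensional Gaussian target with a random Wishart covariance. Its Hessian has a density on the positive definite matrices, so Theorem 5.2 applies almost surely.

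For a Gaussian target $V$ is exactly quadratic, and $\delta$ need not be small in Lemma 5.1. Thus, for an admissible Gaussian, every fixed value of $Q$ gives nonergodic dynamics at all sufficiently high temperatures.

### B. Arbitrary nondegenerate minima

The genericity assumption can be moved from the potential to the masses, which do not affect the configurational ensemble.

**Corollary 7.1:** *Let $n\ge2$ and let $U$ have a nondegenerate local minimum. Assign a separate mass to each coordinate. For almost every such assignment, Theorem 5.2 applies.*

*Proof:* Let $A$ be the unweighted Hessian and $t_1,\dots,t_n$ the inverse masses. Up to sign, the characteristic polynomial of the weighted Hessian has coefficients
$$e_k(t)=\sum_{|S|=k}\det(A_{SS})\prod_{i\in S}t_i.$$
Their lexicographically leading monomials $t_1\cdots t_k$ are algebraically independent. Hence so are the $e_k$, and their Jacobian is not identically zero.

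The map $t\mapsto e(t)$ is thus a local diffeomorphism off a null set, so preimages of null sets are null. The inadmissible characteristic polynomials form a null set by Lemma 4.3. □

## VIII. DISCUSSION

At strong coupling, one generic local minimum is enough to destroy ergodicity. The minimum may be shallow, and the rest of the energy landscape plays no role. Heating does not remove the trap, since one sufficiently small $Q$ makes the dynamics nonergodic at every temperature above a given lowest one. A replica-exchange simulation in this regime cannot be justified by ergodicity of its hottest component.

The results have limits. The constant $c$ is not explicit and depends on $U$ and $n$, and the trapped probability may be very small in a large system. We treat the continuous dynamics, and make no claim for one degree of freedom or for exceptional Hessians. Swaps need not preserve the trapped set, so we do not prove the assertion of Ref. 4 that replica exchange itself is nonergodic. Whether Nosé–Poincaré chains can be ergodic outside the regime of Theorem 6.2 remains open.

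## APPENDIX A: TWIST COMPUTATIONS

Consider a nonresonant elliptic equilibrium with Taylor expansion $\omega\cdot I+H_3+H_4+\cdots$. Suppose $H_3=\sum_mc_m(I)\cos(m\cdot\theta)$, with one index taken from each pair $\pm m$. The standard second-order averaging formula [12] gives the part of the normal form quadratic in $I$:
$$N_2=\langle H_4\rangle-\sum_m\frac{m\cdot\partial_I(c_m^2)}{4\,m\cdot\omega}.\tag{A1}$$

### 1. The circular loop

Take $a_1=a_2=1$ and $a_k=\nu_k^2$ for $k\ge3$. Choose the $\nu_k$ small, with $1,\sqrt3,\nu_3,\dots,\nu_n$ rationally independent. By the uniqueness shown in Lemma 4.1, the loop is a circle. The scaling $(x,\xi)\mapsto(bx,b^2\xi)$ lets us take its radius to be one.

Regard $\xi$ as position and $-x$ as momentum. Let $1+b$ be the polar radius in the $(\xi_1,\xi_2)$ plane, $P_b$ its momentum, and $L$ the angular momentum. With $S=\sum_{k\ge3}\xi_k^2$,
$$\mathcal H=\tfrac12P_b^2+\frac{L^2}{2(1+b)^2}+\tfrac12\sum_{k\ge3}\nu_k^2x_k^2+\sqrt{(1+b)^2+S}.$$
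At $L=1$ the angular frequency is one and the transverse frequencies are $\sqrt3,\nu_3,\dots,\nu_n$. The loop is therefore nonresonant. Moreover
$$H_3=-2b^3-\tfrac12bS,\qquad H_4=\tfrac52b^4+\tfrac12b^2S-\tfrac18S^2.$$

Let $J$ be the radial action and $I_k$ the remaining actions. Put $e=2J/\sqrt3$, $y_k=\nu_kI_k$, and $Y=\sum y_k$. Then $b=\sqrt e\cos\theta$ and $\xi_k=\sqrt{2y_k}\cos\theta_k$, so
$$H_3=-\tfrac12\sqrt e\,(3e+Y)\cos\theta-\tfrac12e^{3/2}\cos3\theta-\tfrac14\sqrt e\sum_{k,\pm}y_k\cos(\theta\pm2\theta_k),$$
$$\langle H_4\rangle=\tfrac{15}{16}e^2+\tfrac14eY-\tfrac18Y^2-\tfrac1{16}\sum y_k^2.$$
Equation (A1) gives
$$N_2=-\frac{5J^2}{12}-\frac{JY}{2\sqrt3}-\frac{Y^2}6-\frac1{16}\sum_k\Big(y_k^2+\frac{y_k^2-4\nu_k^2ey_k}{3-4\nu_k^2}\Big).$$

By scaling, the normal form for general $L$ is
$$\tfrac32L^{2/3}+L^{-1/3}(\sqrt3J+Y)+L^{-4/3}N_2.$$
As the $\nu_k\to0$, its quadratic part in $(L-1,J,y_3,\dots,y_n)$ tends to
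$$-\frac16\big(L-1+\sqrt3J+Y\big)^2-\frac1{12}\sum_{k\ge3}\big(y_k-\sqrt3J\big)^2+\frac{3n-5}{12}J^2.$$
This form is nondegenerate for every $n\ge2$. The change from $I_k$ to $y_k$ is invertible, so the loop is twisted for small $\nu_k$.

### 2. The upper links of the chain

Let $\Omega\cdot K+N_2$ be the normal form of (13), apart from its constant term. Up to a positive factor, the twist form of $\mathcal R$ is
$$N_2-(\Omega\cdot K)^2/(2\Theta).\tag{A2}$$

For $M=2$, Eq. (A1) gives
$$N_2=(\Omega K)^2\Big[\frac{V_2''''}{16(V_2'')^2}-\frac{5(V_2''')^2}{48(V_2'')^3}\Big]
=\frac{(\Omega K)^2}{\Theta-T}\Big(\frac38\tau^2-\frac5{12}\tau^3\Big),$$
where $\tau=(\Theta-T)/((s_2^*)^2V_2'')>0$. The last bracket is at most $9/200$, whereas $(\Theta-T)/(2\Theta)\ge1/4$. Thus (A2) is negative definite.

Now let $M\ge3$. In the linear action–angle variables,
$$s_j-s_j^*=(2\Omega_jK_j/V_j'')^{1/2}\cos\theta_j,$$
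and the $j$th kinetic term is $\Omega_jK_j\sin^2\theta_j\,(s^*_{j+1}/s_{j+1})^2$. The cubic terms contain only the harmonics $\theta_j$, $3\theta_j$, and $\theta_{j+1}\pm2\theta_j$. By (A1), the determinant of (A2) is a rational function of $\Omega$.

The squared coefficient of $\cos(\theta_{j+1}-2\theta_j)$ is a positive multiple of $K_j^2K_{j+1}$. Its contribution to $N_2$ is a nonzero multiple of
$$\frac{K_j^2-4K_jK_{j+1}}{\Omega_{j+1}-2\Omega_j}.$$
No other denominator vanishes for positive $\Omega$.

Approach, along a line with parameter $\mu\to0$, a point at which all $\Omega_{j+1}=2\Omega_j$. Then (A2) equals
$$\mu^{-1}\sum_{j=2}^{M-1}t_j(K_j^2-4K_jK_{j+1})+O(1),$$
and the choice of line allows arbitrary nonzero $t_j$.

The determinant of this sum is a nonzero polynomial in $t$. To see this, divide $2,\dots,M$ into consecutive blocks of length two or three. Take $t_j=1$ within blocks and $t_j=0$ between them. Each block then has determinant $-4$.

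The determinant of (A2) is therefore not identically zero, and so is nonzero for almost every choice of masses.
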